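\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Size lower bounds for convex tubes in model predictive control with constant parametric uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-step predictors with polytopic uncertainty admit exact prediction bounds in the form of finitely many linear inequalities. We ask whether state space models with constant uncertain parameters admit exact, or at least rapidly converging, conic descriptions of such bounds. In general, they do not. Consider almost any system of sufficiently high order, a sufficiently long fixed horizon, and sufficiently small interval uncertainty and disturbances. Then every semidefinite description of a tube with excess $\epsilon$ has size $\Omega(\epsilon^{-1/900})$ as $\epsilon\to0$. For an explicit stable system with $d\geq13$ parameters, recovering the maximal safe set up to a factor $1-\epsilon$ with linear or second-order cone constraints requires size $\Omega(\epsilon^{-(d-12)/10})$, while gridding achieves $O(\epsilon^{-d/2})$. The analysis also gives a quantitative form of Scheiderer's theorem: there is a fixed compact convex semialgebraic set whose semidefinite $\epsilon$-approximations all have size at least a power of $1/\epsilon$.
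\end{abstract}

\section{Introduction}
Robust Model Predictive Control (MPC) encloses all possible trajectories of an uncertain system in a tube, which is encoded in the constraints of a convex program. When the uncertainty comes from identification, the unknown parameters are constant and enter the predictions of a state space model polynomially. Tractable tubes for such models are conservative, and much research aims at better parametrizations. In this work, we bound how good any parametrization of a given size can be.

\subsubsection*{Related work}
Polytopic and ellipsoidal tubes propagate the uncertainty one step at a time~\cite{langson,lorenzen,parsi}. Multi-step predictors avoid the propagation by treating the $p$-step map itself as the unknown parameter~\cite{terzi}, see~\cite{steffen} for a recent receding horizon implementation. Saccani et al.~\cite[Prop.~1]{saccani} showed that the resulting tube conditions have an exact linear reformulation. K\"ohler et al.~\cite{kohler} asked whether state space models complicate safe designs, and observed that the known reformulations for them are conservative. This leaves open whether a better one exists. Hardness results such as~\cite{blondel,villanueva} concern growing dimension and do not answer this question for a fixed system.

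The question is one about lifted descriptions of convex sets. Auxiliary variables can help exponentially: a disc is approximated within $\epsilon$ by a projected polyhedron with $O(\log(1/\epsilon))$ inequalities~\cite{bental}. Scheiderer~\cite{scheiderer} disproved the Helton--Nie conjecture by exhibiting convex semialgebraic sets with no exact semidefinite description, see also~\cite{fawzisep,bodirsky} and, for obstructions in controller synthesis,~\cite{lmi}. Similarly, the semidefinite cone of order three has no exact second-order cone description~\cite{fawzisoc}. These results give no rate. The approximate lower bounds in~\cite{braun,lee,fawzipoly} grow with the dimension rather than with the accuracy, and those in~\cite{stengle,baldi} apply to particular sum-of-squares hierarchies.

\subsubsection*{Contribution}
We prove lower bounds that grow as a power of $1/\epsilon$ in fixed dimension. They allow any number of auxiliary variables and use no complexity-theoretic assumption.
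(i) Semidefinite $\epsilon$-approximations of the convex hull of the monomials of degree at most four on $[-1,1]^{25}$ have size $\Omega(\epsilon^{-1/300})$ (Thm.~\ref{th:fact}, Cor.~\ref{co:sets}). To the best of our knowledge, polylogarithmic size had not been excluded for any fixed compact convex semialgebraic set.
(ii) The same obstruction is present in the tubes of almost every system with small interval uncertainty and small disturbances, provided that the order and the horizon exceed a (large) absolute constant (Thm.~\ref{th:generic}).
(iii) For an explicit system, the bounds apply to the feasible set of every safe MPC scheme whose constraints are jointly conic in the state and the decision variables. For this system and linear or second-order cone constraints, gridding the parameters is optimal up to a constant factor in the exponent (Thm.~\ref{th:example}).

For general semidefinite constraints, we follow the local strategy of~\cite{scheiderer}, in the form given in~\cite{fawzisep}. We make it quantitative by averaging over random subspaces and by an estimate for Cholesky factors. For linear constraints, we combine such averaging with the corruption and direct sum methods of communication complexity~\cite{razborov,baryossef,barak}, which were applied to lifted descriptions in~\cite{braun,braverman}.

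\subsubsection*{Notation}
We write $P\succeq0$ for positive semidefinite matrices, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathrm{co}$ for the convex hull. The $j$-th entry of $\theta$ is $[\theta]_j$. The letters $c,C$ denote positive constants that may change between lines and never depend on the accuracy $\epsilon$ or the size $m$. All size bounds are stated for sufficiently small $\epsilon>0$.

\section{Problem formulation}
We consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=A(\theta)x_k+B(\theta)u_k+Mw_k,\qquad \|w_k\|_\infty\leq\bar w,
\end{equation}
with constraints $x_k\in\mathbb X\subset\R^{n_x}$ and $u_k\in\mathbb U\subset\R^{n_u}$.

\begin{assumption}\label{as:main}
The matrices $A,B$ are affine in $\theta$, which is constant and lies in a known hyperbox $\Theta\subset\R^{n_\theta}$. The sets $\mathbb X,\mathbb U$ are compact polytopes with the origin in their interior.
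\end{assumption}

Fix a horizon $p$ and a row vector $F$, e.g., the normal of a state constraint. For $x_0=x$ and inputs $U=(u_0,\dots,u_{p-1})$, the largest possible value of $Fx_p$ is $h(x,U)=\max_{\theta\in\Theta}g(x,U,\theta)$, where
\begin{equation}\label{eq:g}
g=FA^px+\sum_{i=0}^{p-1}\left(FA^iBu_{p-1-i}+\bar w\|FA^iM\|_1\right).
\end{equation}

\begin{definition}
A \emph{conic description of size $m$} of a set $\mathcal S$ is a representation
\[
\mathcal S=\{z\mid \exists\lambda:\ (z,\lambda)\in\mathcal A,\ \mathcal L(z,\lambda)\succeq0\},
\]
where $\mathcal A$ is an affine space and $\mathcal L$ is an affine map into the symmetric $m\times m$ matrices. It is \emph{linear} if $\mathcal L$ is diagonal, and \emph{second-order} if $\mathcal L$ is block diagonal with blocks of order at most two.
\end{definition}

\begin{definition}
An \emph{$\epsilon$-tube} is a conic description of a set $\mathcal S\subseteq\mathbb X\times\mathbb U^p\times\R$ such that, for all $(x,U)\in\mathbb X\times\mathbb U^p$,
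\begin{equation}\label{eq:tube}
\alpha\geq h(x,U)+\epsilon\ \Rightarrow\ (x,U,\alpha)\in\mathcal S\ \Rightarrow\ \alpha\geq h(x,U).
\end{equation}
\end{definition}

\begin{remark}
The vector $\lambda$ can contain tube centers, scalings, shape matrices, dual multipliers or sum-of-squares certificates. Neither its dimension nor the magnitude of the coefficients is restricted. The constraints of the quadratic programs in~\cite{lorenzen,saccani} are linear descriptions. Second-order cone constraints of total dimension $N$ have a second-order description of size $O(N)$.
\end{remark}

\begin{problem}\label{pr:main}
For a fixed system and horizon, determine whether exact tubes exist and, if not, how fast the size of an $\epsilon$-tube must grow as $\epsilon\to0$.
\end{problem}

\section{Size of convex tubes}
This section addresses Problem~\ref{pr:main}. We pass from conic descriptions to matrix factorizations in Sec.~\ref{ss:fact}, bound the order of such factorizations in Sec.~\ref{ss:lower}, and return to tubes in Sec.~\ref{ss:tubes}.

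\subsection{From conic descriptions to factorizations}\label{ss:fact}
The following fact is standard~\cite{yannakakis,gouveia}.

\begin{proposition}[Factorization]\label{pr:fact}
Let $\mathcal S\neq\emptyset$ have a conic description of size $m$. For every $z\in\mathcal S$ and every affine function $\ell$ that is nonnegative on $\mathcal S$, there are matrices $P_z,Q_\ell\succeq0$ of common order at most $m+1$ with $\ell(z)=\tr(P_zQ_\ell)$. They are diagonal for a linear description, and share diagonal blocks of order at most two for a second-order description.
\end{proposition}
\begin{IEEEproof}
Replace $\mathcal A$ by the affine hull of the feasible pairs $(z,\lambda)$, and restrict each block of $\mathcal L$ to the span of its ranges at these pairs. The description is then strictly feasible. By conic duality, $\ell(z)=\gamma+\tr(\mathcal L(z,\lambda)Q)$ on $\mathcal A$, with $\gamma\geq0$ and $Q\succeq0$ of the same block structure. Take $P_z=\mathrm{blkdiag}(\mathcal L(z,\lambda),1)$ for a feasible $\lambda$, and $Q_\ell=\mathrm{blkdiag}(Q,\gamma)$.
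\end{IEEEproof}

Let $\mathcal N_d$ be the compact set of polynomials of degree at most four that are nonnegative on $\R^d$ and have coefficients in $[-1,1]$. An \emph{$\epsilon$-factorization of order $m$} consists of $m\times m$ matrices $P_q,Q_\theta\succeq0$ with
\begin{equation}\label{eq:fact}
|\tr(P_qQ_\theta)-q(\theta)|\leq\epsilon\quad\forall q\in\mathcal N_d,\ \theta\in[-1,1]^d.
\end{equation}
At the cost of replacing $\epsilon$ by $C\epsilon$, we may make three simplifications.

First, the factors are Borel maps with finitely many values. To see this, partition both index sets into finitely many small cells and use one representative per cell.

Second, as in~\cite{briet}, the factors can be rescaled such that
\begin{equation}\label{eq:norm}
\tr P_q\leq C,\qquad \tr Q_\theta\leq m.
\end{equation}
Indeed, restrict to the span of the ranges of the $Q_\theta$, and let $\bar Q$ maximize the determinant over their convex hull. A congruence transformation of the $Q_\theta$, with the inverse one applied to the $P_q$, gives $\bar Q=I$. Optimality then yields $\tr Q_\theta\leq m$, and~\eqref{eq:fact} yields $\tr P_q=\tr(P_q\bar Q)\leq C$. The same argument applies to each diagonal block separately.

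Third, by scaling $P_q$, the bounds~\eqref{eq:fact}--\eqref{eq:norm} extend to nonnegative quartics whose coefficients are bounded by any fixed constant.

\subsection{Lower bounds on factorizations}\label{ss:lower}
We need two lemmas. The first provides a well-behaved square root of a matrix polynomial near some point, without any lower bound on the eigenvalues.

\begin{lemma}[Local Cholesky factor]\label{le:chol}
Let $T$ be a symmetric $m\times m$ matrix polynomial of degree at most eight with $0\prec T(t)\preceq\Lambda I$ on $[-1,1]^3$. There are $b\in[-\frac12,\frac12]^3$ and $\sigma\geq cm^{-7}$ such that the Cholesky factor $R$ of $T=RR^\top$ extends holomorphically to $\{t\in\mathbb C^3\mid\|t-b\|_\infty\leq\sigma\}$, with entries bounded by $8\sqrt\Lambda$.
\end{lemma}
\begin{IEEEproof}
Let $\pi$ be a real polynomial of degree at most $N$ with $|\pi|\leq\bar\pi$ on a real cube of half-width $r$ containing $b$. Markov's inequality gives $|\partial^\beta\pi(b)|\leq(N^2/r)^{|\beta|}\bar\pi$. Summing the Taylor series, we obtain for complex $z$
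\begin{equation}\label{eq:markov}
\|z\|_\infty\leq\frac{r}{6N^2}\ \Rightarrow\ |\pi(b+z)-\pi(b)|\leq\tfrac23\bar\pi.
\end{equation}
Let $D_j$ be the leading principal minors of $T$, with $D_0=1$. They are positive on $[-1,1]^3$ and have degree at most $8m$. Choose $b$ to maximize $\prod_jD_j$ on $[-\frac12,\frac12]^3$. By~\eqref{eq:markov} with $N=8m^2$, no $D_j(b+z)$ vanishes for $\|z\|_\infty\leq\sigma_1=1/(768m^4)$.

Let $\|z\|_\infty\leq\sigma_2=\sigma_1/(16m)$. All roots of the univariate polynomial $s\mapsto D_j(b+sz)$ have modulus at least $16m$. Factoring it gives
\begin{equation}\label{eq:minor}
\tfrac12\leq|D_j(b+z)|/D_j(b)\leq2.
\end{equation}
For $i\geq j$, we have $R_{ij}=N_{ij}/\sqrt{D_{j-1}D_j}$, where $N_{ij}$ is the minor of $T$ with rows $1,\dots,j-1,i$ and columns $1,\dots,j$. Hence $R$ is holomorphic on this polydisc. At its real points $|R_{ij}|\leq\sqrt\Lambda$, so that $|N_{ij}|\leq2\sqrt{\Lambda D_{j-1}(b)D_j(b)}$ there. By~\eqref{eq:markov}, twice this bound holds on the polydisc of radius $\sigma=\sigma_2/(384m^2)$. Applying~\eqref{eq:minor} once more proves the claim.
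\end{IEEEproof}

The second lemma concerns pairs $x=(a,b)$ and $y=(\xi,s)$ in $\Omega=[0,\frac13]\times(\R/\mathbb Z)$. Let $\nu_\tau$ be the law of $(x,y)$ when $a,\xi,s$ are independent and uniform, and $b=s+a\xi-\tau$. For $n$ such pairs, let $\nu=\nu_0^{\otimes n}$. Let $\nu^{(i)}$ be the same product with the $i$-th factor replaced by $\nu_\delta$.

\begin{lemma}[Rectangle bound]\label{le:rect}
For every $n\geq1$ there is $C$ such that, for all small $\delta>0$ and all Borel sets $\mathcal R=\mathcal E\times\mathcal F\subseteq\Omega^n\times\Omega^n$,
\begin{equation}\label{eq:rect}
\nu(\mathcal R)\leq40\sum_{i=1}^n\nu^{(i)}(\mathcal R)+C\delta^{n/5}.
\end{equation}
\end{lemma}
The proof is given in Appendix~\ref{ap:rect}. We can now state the main technical result.

\begin{theorem}\label{th:fact}
Consider an $\epsilon$-factorization of $\mathcal N_d$ of order $m$. With $c>0$ depending only on $d$, the following hold.
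\begin{itemize}
\item[(a)] If $d\geq25$, then $m\geq c\,\epsilon^{-1/300}$.
\item[(b)] If $d\geq13$ and the factors share diagonal blocks of order at most two, then $m\geq c\,\epsilon^{-(d-12)/10}$. Here~\eqref{eq:fact} is only needed for squares of affine functions.
\end{itemize}
\end{theorem}
\begin{IEEEproof}[Proof of (a)]
It suffices to treat $d=25$. Write $\theta=(s,\xi)\in\R^3\times\R^{22}$, and set $Q_\theta=0$ outside the cube.

\textit{Smoothing:}
For $L\in\R^{3\times22}$ with entries in $[-\frac1{44},\frac1{44}]$, define
\[
\Gamma_L(t)=\E_\xi\,Q_{(t-L\xi,\,\xi)},\qquad t\in\R^3,
\]
where $\xi$ is uniform on $[-1,1]^{22}$. Then $0\preceq\Gamma_L\preceq mI$. Although $Q$ need not be continuous, $\Gamma_L$ is smooth for a suitable $L$. This is the classical smoothing effect of Radon transforms~\cite{natterer}, which we verify directly.

Let $\hat Q(\omega,\xi)$ be the Fourier transform of $Q$ in $s$. Then $\hat\Gamma_L(\omega)=\E_\xi[e^{-\mathrm i\omega^\top L\xi}\hat Q(\omega,\xi)]$, which is a Fourier transform in $\xi$ evaluated at $L^\top\omega$. Draw the entries of $L$ independently and uniformly. The $22$ entries of $L^\top\omega$ are independent, with densities at most $22/\|\omega\|_\infty$. Plancherel's theorem in $\xi$ therefore gives
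\[
\E_L\|\hat\Gamma_L(\omega)\|^2\leq C\|\omega\|^{-22}\,\E_\xi\|\hat Q(\omega,\xi)\|^2.
\]
By Jensen's inequality, the same bound holds without the factor $\|\omega\|^{-22}$. Using Plancherel's theorem in $s$ and $\|Q_\theta\|\leq m$, we can fix $L$ such that
\[
\int(1+\|\omega\|)^{22}\|\hat\Gamma_L(\omega)\|^2\,d\omega\leq Cm^2.
\]
Since $(1+\|\omega\|)^{-4}$ is integrable on $\R^3$, the Cauchy--Schwarz inequality yields $\int(1+\|\omega\|)^9\|\hat\Gamma_L\|\,d\omega\leq Cm$. Thus $\Gamma_L$ agrees almost everywhere with a function $\Gamma$ whose derivatives up to order nine are continuous and bounded by $Cm$.

\textit{Local square root:}
Set $\rho=c_0m^{-37}$, where the small constant $c_0$ is fixed at the end. The constants $C$ below do not depend on $c_0$. Add a suitable multiple $Cm\rho^9I$ to the Taylor polynomial of degree eight of $t\mapsto\Gamma(\rho t)$ at zero. This gives a matrix polynomial $T$ such that, on $[-1,1]^3$,
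\begin{equation}\label{eq:T}
0\prec T(t)\preceq2mI,\qquad\|T(t)-\Gamma(\rho t)\|_{\mathrm{op}}\leq Cm\rho^9,
\end{equation}
where $\|\cdot\|_{\mathrm{op}}$ is the spectral norm. Let $b,\sigma,R$ be given by Lemma~\ref{le:chol}, and note that $\rho\leq\sigma/2$ for small $c_0$. Let $R_4(\tau)$ be the Taylor polynomial of degree four of $\tau\mapsto R(b+\rho\tau)$. For $\tau\in[-1,1]^3$, Cauchy's estimates give
\begin{equation}\label{eq:R4}
\|R(b+\rho\tau)-R_4(\tau)\|\leq Cm^{3/2}(\rho/\sigma)^5\leq Cc_0\rho^4.
\end{equation}

\textit{Test polynomial:}
The polynomial
\[
f(\tau)=\tau_1^2\tau_2^2+\tau_2^2\tau_3^2+\tau_3^2\tau_1^2+1-4\tau_1\tau_2\tau_3
\]
is nonnegative but not a sum of squares~\cite{choilam}. The sums of squares of polynomials of degree at most four form a closed cone in a finite-dimensional space. Hence there is an absolute constant $\gamma>0$ such that each of them differs from $f$ by at least $\gamma$ somewhere on $[-1,1]^3$.

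Having fixed $L$ and $b$, we choose
\[
q(s,\xi)=\rho^8f\big((s+L\xi-\rho b)/\rho^2\big).
\]
This is a nonnegative quartic with coefficients bounded by an absolute constant. For $\|t\|_\infty\leq\frac12$, all points $(t-L\xi,\xi)$ lie in the cube, and $q$ takes the same value at all of them. Averaging~\eqref{eq:fact} over $\xi$ gives
\[
\big|\tr(P_q\Gamma(t))-\rho^8f\big((t-\rho b)/\rho^2\big)\big|\leq C\epsilon,
\]
first for almost every such $t$ and then, by continuity, for all of them.

Suppose that $\epsilon\leq c_0\rho^8$. Inserting $t=\rho(b+\rho\tau)$ and using~\eqref{eq:norm} and~\eqref{eq:T}, we find for $\tau\in[-1,1]^3$
\[
\big|\,\|P_q^{1/2}R(b+\rho\tau)\|^2-\rho^8f(\tau)\big|\leq Cc_0\rho^8.
\]
In particular, $\|P_q^{1/2}R(b+\rho\tau)\|\leq C\rho^4$. By~\eqref{eq:R4}, we may replace $R(b+\rho\tau)$ by $R_4(\tau)$, which gives
\[
\big|\,\rho^{-8}\|P_q^{1/2}R_4(\tau)\|^2-f(\tau)\big|\leq Cc_0.
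\]
The first term is a sum of squares of polynomials of degree at most four, so this is impossible once $Cc_0<\gamma$. We conclude that $\epsilon>c_0\rho^8=c_0^9m^{-296}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
\textit{Diagonal factors:}
Let $n=d-1$, and represent $\R/\mathbb Z$ by $[0,1)$. To $y\in\Omega^n$ we assign the point $\theta=(\xi_1,\dots,\xi_n,\frac1n\sum_is_i)$, and to $x\in\Omega^n$ the polynomial
\[
q(\theta)=\Big(\sum_{i=1}^n(s_i+a_i\xi_i-b_i)-\delta\Big)^2.
\]
This is the square of an affine function of $\theta$ with bounded coefficients. Let $\Phi(x,y)=\tr(P_qQ_\theta)$ if all $s_i\in[\frac14,\frac34]$, and $\Phi(x,y)=0$ otherwise. In this range of $s_i$ and for $\delta\leq\frac14$, no reduction modulo one occurs. There, $q(\theta)=\delta^2$ under $\nu$ and $q(\theta)=0$ under each $\nu^{(i)}$. Hence
\[
\E_\nu\Phi\geq2^{-n}\delta^2-C_1\epsilon,\qquad\E_{\nu^{(i)}}\Phi\leq C_1\epsilon
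\]
for a constant $C_1$. The bounded function $\Phi$ is a sum of $m$ nonnegative products. Each can be written as $C\phi(x)\psi(y)$ with $\phi,\psi$ taking values in $[0,1]$, and $\phi\psi$ is the average of the indicators of $\{\phi>u\}\times\{\psi>v\}$ over $(u,v)\in[0,1]^2$. Lemma~\ref{le:rect} thus gives
\[
2^{-n}\delta^2\leq(40n+1)C_1\epsilon+Cm\delta^{n/5}.
\]
Choosing $\delta^2=2^n(40n+2)C_1\epsilon$ yields $m\geq c\,\epsilon^{-(d-11)/10}$.

\textit{Blocks of order two:}
Normalize each block as in~\eqref{eq:norm}. For $2\times2$ matrices $P,Q\succeq0$, we have $\tr(PQ)=\frac12\tr P\,\tr Q\,(1+a^\top b)$, where $a$ and $b$ lie in the unit disc and depend only on $P$ and $Q$, respectively. By~\cite{bental}, for $\eta\in(0,\frac12)$, some set between the unit disc and its multiple by $1+\eta$ has a linear description of size $O(\log(1/\eta))$. Proposition~\ref{pr:fact} then gives a diagonal factorization of $1+\eta+a^\top b$ of this order.

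With $\eta=\epsilon/m$, we obtain a diagonal $C\epsilon$-factorization of order $Cm\log(m/\epsilon)$. Therefore $m\log(m/\epsilon)\geq c\,\epsilon^{-(d-11)/10}$. Either $m\geq\epsilon^{-d}$ or $\log(m/\epsilon)\leq C\epsilon^{-1/10}$, and the claim follows in both cases.
\end{IEEEproof}

\begin{corollary}\label{co:sets}
Every conic description of a set within Hausdorff distance $\epsilon$ of $\mathrm{co}\{(\theta^\beta)_{|\beta|\leq4}\mid\theta\in[-1,1]^{25}\}$ has size at least $c\,\epsilon^{-1/300}$. For fixed $N\geq14$, every second-order description of a set within distance $\epsilon$ of $\{Z\in\R^{N\times N}\mid Z\succeq0,\ \tr Z\leq1\}$ has size at least $c\,\epsilon^{-(N-13)/10}$.
\end{corollary}
\begin{IEEEproof}
For the first claim, apply Proposition~\ref{pr:fact} to points within $2\epsilon$ of the vectors $(\theta^\beta)$ and to the functions $z\mapsto\sum_\beta q_\beta z_\beta+C\epsilon$, where $q_\beta$ are the coefficients of $q\in\mathcal N_d$. For the second, use points near $\frac1N(1,\theta)(1,\theta)^\top$, with $d=N-1$, and the functions $Z\mapsto Nv^\top Zv+C\epsilon$ for bounded $v$. Theorem~\ref{th:fact} applies in both cases.
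\end{IEEEproof}

\subsection{Tubes for almost every system}\label{ss:tubes}
We first record the elementary upper bound.

\begin{proposition}[Gridding]\label{pr:grid}
Under Assumption~\ref{as:main}, there is a linear $\epsilon$-tube of size at most $C\epsilon^{-n_\theta/2}$.
\end{proposition}
\begin{IEEEproof}
For fixed admissible $x$, $U$ and disturbances, $Fx_p$ is a polynomial in $\theta$ with uniformly bounded second derivatives. On a uniform grid with $N+1$ values per coordinate, its piecewise multilinear interpolant has error at most $C/N^2$ and is maximal at a grid point. Choose $N$ of order $\epsilon^{-1/2}$ such that this error is at most $\epsilon$. Then impose $(x,U)\in\mathbb X\times\mathbb U^p$, and $g(x,U,\theta)+\epsilon\leq\alpha$ at all grid points.
\end{IEEEproof}

The next theorem shows that, for systems of high order, a power of $1/\epsilon$ is typically also necessary.

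\begin{theorem}\label{th:generic}
For every $d\geq25$ there is $n_0=O(d^6)$ with the following property. Fix $n_x\geq n_0$, $n_u\geq1$, $p\geq7n_0$, $M=I$, and $\mathbb X,\mathbb U$ as in Assumption~\ref{as:main}. For every $(\hat A,\hat B,F)$ outside a proper algebraic set, there is $r_0>0$ such that the following holds.

Let $0\leq\bar w\leq r_0$. Let the entries of $(A,B)$ range independently over compact intervals that contain those of $(\hat A,\hat B)$ and have lengths in $(0,r_0]$. Then every $\epsilon$-tube has size at least $c\,\epsilon^{-1/900}$, and every second-order $\epsilon$-tube has size at least $c\,\epsilon^{-(d-12)/30}$, where $c>0$ depends on the problem data. In particular, no exact tube has a conic description.
\end{theorem}
\begin{IEEEproof}
We set $x=0$ and use only the first input channel, whose sequence is denoted by $v\in\R^p$. Write $g(v,\theta)$ for~\eqref{eq:g} and $\hat\theta$ for the nominal parameter. Split the relevant parameters as $\theta=(\xi,\zeta)$, where $\xi=(A_{1,2},\dots,A_{1,d+1})$ and $\zeta$ collects the other entries of $A$ and of the first column of $B$.

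\textit{Genericity:}
Let $g_0$ be the part of $g$ that is linear in $v$, and let $J(\theta)v=(\partial_\xi^\beta g_0(v,\theta))_{1\leq|\beta|\leq6}$. Appendix~\ref{ap:rank} shows that, outside a proper algebraic set, the map
\begin{equation}\label{eq:rank}
v\mapsto\big(J(\hat\theta)v,\ \partial_eg_0(v,\hat\theta)\big)
\end{equation}
is onto for every entry $e$ of $\zeta$. We also exclude the proper algebraic set on which some entry of $F\hat A^i$, $0\leq i<p$, vanishes. Near $\hat\theta$, the disturbance term in~\eqref{eq:g} is then $\bar w$ times a fixed polynomial.

\textit{Reduction to a face of $\Theta$:}
By~\eqref{eq:rank}, each condition $\partial_eg_0=0$ defines a proper subspace of $\ker J(\hat\theta)$. Choose $v^0\in\ker J(\hat\theta)$ outside these subspaces and small enough to be strictly admissible. By continuity, there is $\kappa>0$ such that $v$ is admissible and every $\partial_eg$ has a fixed nonzero sign whenever $\|v-v^0\|$, $\|\theta-\hat\theta\|$ and $\bar w$ are at most $\kappa$. For small $r_0$ and all such $v$, the maximum of $g$ over $\zeta$ is therefore attained at one fixed vertex $\zeta^\star$.

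\textit{Embedding of $\mathcal N_d$:}
Let $\xi^\star$ be the center of the box of $\xi$, and $\theta^\star=(\xi^\star,\zeta^\star)$. For $q\in\mathcal N_d$ and $\rho\in(0,1]$, the polynomial $q_\rho(\eta)=\rho^4q(\eta/\rho)$ also lies in $\mathcal N_d$. For small $r_0$, the matrix $J(\theta^\star)$ has a uniformly bounded right inverse. Moreover, $J(\theta^\star)v^0$ and the derivatives of the disturbance term are $O(r_0)$. For $\mu\in(0,1]$, we can thus prescribe the derivatives of orders one to six. This gives $v_q$ with $\|v_q-v^0\|\leq C(\mu+r_0)$ and a number $\alpha_q$ such that
\[
\big|g(v_q,(\xi^\star+\eta,\zeta^\star))-\alpha_q+\mu q_\rho(\eta)+\mu\|\eta\|^6\big|\leq C\|\eta\|^7
\]
on the box, with $C$ independent of $q,\rho,\mu,r_0$. We fix first $\mu$ and then $r_0$ so small that $\|v_q-v^0\|\leq\kappa$ and $C\|\eta\|\leq\mu$ on the box. Then
\begin{equation}\label{eq:embed}
0\leq\alpha_q-g(v_q,(\xi^\star+\eta,\zeta^\star))-\mu q_\rho(\eta)\leq2\mu\|\eta\|^6.
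\end{equation}
Since $q_\rho\geq0$, it follows that $h(0,v_q)\leq\alpha_q$.

\textit{Size:}
Let $\mathcal S$ be an $\epsilon$-tube of size $m$, and set $\rho=\epsilon^{1/6}$. By~\eqref{eq:tube}, $z_q=(0,v_q,\alpha_q+\epsilon)$ lies in $\mathcal S$. For small $\epsilon$ and every $\eta\in[-1,1]^d$, the affine function
\[
\ell_\eta(x,U,\alpha)=\alpha-g(x,U,(\xi^\star+\rho\eta,\zeta^\star)),
\]
with the other columns of $B$ at their nominal values, is nonnegative on $\mathcal S$. By~\eqref{eq:embed},
\[
|\ell_\eta(z_q)/(\mu\rho^4)-q(\eta)|\leq C(\epsilon\rho^{-4}+\rho^2)\leq C\epsilon^{1/3}.
\]
Proposition~\ref{pr:fact} gives a $C\epsilon^{1/3}$-factorization of order at most $m+1$, and Theorem~\ref{th:fact} yields both bounds. An exact tube would be an $\epsilon$-tube of fixed size for every $\epsilon$, which is impossible.
\end{IEEEproof}

\section{Discussion}
We now relate these results to existing tube formulations and state their limits.

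\subsubsection*{Conservatism}
The reformulation in~\cite[Prop.~1]{saccani} is exact relative to a polytope of multi-step predictors. By Theorem~\ref{th:generic}, it has no general counterpart for state space models, even with semidefinite constraints. One may instead enclose the predictors of all $\theta\in\Theta$ in a polytope with $q_\theta$ facets. Linear programming duality then gives a linear tube of size $q_\theta+O(1)$, to which our bounds apply. The conservatism is thereby moved into the choice of the polytope.

Two exact cases show where the obstruction comes from. If $\theta$ may change at every step, then $Fx_p$ is affine in each of its $p$ values, and enumerating sequences of vertices gives an exact linear tube. If $\theta$ is a constant scalar, then $\alpha\geq h(x,U)$ means that univariate polynomials are nonnegative on finitely many intervals, which has an exact conic description~\cite{nesterov}. The difficulty thus arises from several parameters that remain constant.

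\subsubsection*{Computational complexity}
In the setting of Theorem~\ref{th:generic}, the size of the best tube is exponential in the number of correct digits. The proof uses only $x=0$, so it also covers programs that are rebuilt from the measured state in an arbitrary way. It does not cover nonconvex programs or methods that generate constraints adaptively during the optimization.

The bounds are asymptotic. The constants are not optimized, and $n_0$ is far larger than the order of typical applications. We make no claim for systems of low order. It also remains open whether the exponent for general semidefinite descriptions grows with $d$, as it does for second-order ones.

\section{Closed-loop example}
Theorem~\ref{th:generic} concerns open-loop predictions. The following example shows that feedback and online adaptation do not remove the obstruction in general.

Let $\Theta=[-1,1]^d$ and $[\theta]_0=1$. The state has one entry $x^\sigma$ for each word $\sigma$ of length at most four over $\{0,\dots,d\}$, including the empty word $\varnothing$. The dynamics are
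\begin{equation}\label{eq:example}
\begin{aligned}
x^\sigma_{k+1}&=u_k^\sigma,&&|\sigma|=4,\\
x^\sigma_{k+1}&=\textstyle\sum_{j=0}^d[\theta]_jx_k^{\sigma j},&&1\leq|\sigma|\leq3,\\
x^\varnothing_{k+1}&=\textstyle\sum_{j=0}^d[\theta]_jx_k^j+w_k,&&|w_k|\leq1,
\end{aligned}
\end{equation}
with constraints $\|x_k\|_\infty\leq2$ and $\|u_k\|_\infty\leq1$. Assumption~\ref{as:main} holds, and the system is stable because $A(\theta)^5=0$.

Let $\mathbb X_{\max}$ be the set of initial states from which some causal controller satisfies the constraints for all times, parameters and disturbances. If an MPC scheme guarantees constraint satisfaction whenever it is initially feasible, its feasible set lies in $\mathbb X_{\max}$. If its constraints are jointly conic in the state and the decision variables, as in~\cite{lorenzen,saccani}, they form a conic description of this feasible set.

\begin{theorem}\label{th:example}
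Consider system~\eqref{eq:example} and sets $\mathcal S$ with $(1-\epsilon)\mathbb X_{\max}\subseteq\mathcal S\subseteq\mathbb X_{\max}$. With $c,C$ depending only on $d$, the following hold.
\begin{itemize}
\item[(a)] For $d\geq25$, every conic description of such a set has size at least $c\,\epsilon^{-1/300}$.
\item[(b)] For $d\geq13$, every second-order description has size at least $c\,\epsilon^{-(d-12)/10}$.
\item[(c)] Some such set has a linear description of size at most $C\epsilon^{-d/2}$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
\textit{Lower bounds:}
For any controller and $x_0=x$, we have $x_4^\varnothing=\pi_x(\theta)+w_3$, where $\pi_x(\theta)=\sum_{|\sigma|=4}x^\sigma\prod_{i=1}^4[\theta]_{\sigma_i}$. Hence $\ell_\theta(x)=1-\pi_x(\theta)$ is nonnegative on $\mathbb X_{\max}$ for each $\theta\in\Theta$.

Let $N=(d+1)^4$. For $q\in\mathcal N_d$, choose $x_q$ supported on the words of length four, with $\pi_{x_q}=1-q/N$ and $\|x_q\|_1\leq2$. Apply zero inputs from $x_q$. All entries other than $x^\varnothing$ stay bounded by $\|x_q\|_1$. Moreover, $|x_k^\varnothing|\leq2$, since $0\leq q\leq N$ on $\Theta$. Thus $x_q\in\mathbb X_{\max}$ and $(1-\epsilon)x_q\in\mathcal S$. Since
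\[
N\ell_\theta((1-\epsilon)x_q)=(1-\epsilon)q(\theta)+N\epsilon,
\]
Proposition~\ref{pr:fact} and Theorem~\ref{th:fact} give (a) and (b).

\textit{Upper bound:}
Apart from the disturbance, each entry of $x_k$ is determined by $\theta$ and either the initial state alone or the inputs alone. Zero inputs are therefore safe from every state in $\mathbb X_{\max}$. It follows that $\mathbb X_{\max}=\{x\in\mathbb X\mid g_l(x,\theta)\leq1\ \forall l,\ \forall\theta\in\Theta\}$ for finitely many functions $g_l$ that are linear in $x$ and polynomial in $\theta$. Imposing $x\in\mathbb X$ and $g_l\leq1-\epsilon$ on a grid as in Proposition~\ref{pr:grid} proves (c).
\end{IEEEproof}

\section{Conclusion}
With several constant uncertain parameters, the conservatism of conic tubes cannot in general be removed by a better parametrization. For almost every system of high order with small interval uncertainty and disturbances, and a long enough horizon, it decreases only polynomially with the size of the program. For linear and second-order cone constraints, gridding attains the optimal worst-case exponent up to a constant factor as the number of parameters grows. Natural next questions are the optimal exponent for semidefinite programs and the smallest system for which a polynomial lower bound holds.

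\appendix
\subsection{Proof of Lemma~\ref{le:rect}}\label{ap:rect}
\textit{Smoothing:}
Both marginals of $\nu_\tau$ are uniform. For $\mathcal F\subseteq\Omega$, let $|\mathcal F|$ be its uniform probability and let $\Gamma_{\mathcal F}(a,b)=\E_\xi\mathbf 1_{\mathcal F}(\xi,b-a\xi)$. Then $\nu_\tau(\mathcal F\mid x)=\Gamma_{\mathcal F}(a,b+\tau)$.

Let $\varphi_k(\xi)$ be the Fourier coefficients of $\mathbf 1_{\mathcal F}(\xi,\cdot)$. Those of $\Gamma_{\mathcal F}(a,\cdot)$ are $\E_\xi[\varphi_k(\xi)e^{-2\pi\mathrm ika\xi}]$. For $k\neq0$, Plancherel's theorem bounds their mean square over $a$ by $(9/|k|)\E_\xi|\varphi_k|^2$. Since $|e^{2\pi\mathrm ik\delta}-1|^2\leq4\pi|k|\delta$, summing over $k$ gives
\begin{equation}\label{eq:half}
\E_x|\Gamma_{\mathcal F}(a,b+\delta)-\Gamma_{\mathcal F}(a,b)|^2\leq36\pi\delta|\mathcal F|.
\end{equation}

\textit{One pair:}
Let $\mathcal R=\mathcal E\times\mathcal F\subseteq\Omega\times\Omega$. Call $(x,y)\in\mathcal R$ \emph{$K$-rich} if $\nu_0(\mathcal F\mid x)\geq1/K$ and $\nu_0(\mathcal E\mid y)\geq1/K$. We claim that
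\begin{equation}\label{eq:rich}
\nu_0(K\text{-rich})\leq\left(\tfrac1{20}+CK^2\delta\right)\nu_0(\mathcal R)+2\nu_\delta(\mathcal R).
\end{equation}
Let $\mathcal G=\{y\in\mathcal F\mid\nu_0(\mathcal E\mid y)\geq1/K\}$, so that $|\mathcal G|\leq K\nu_0(\mathcal R)$. The left side of~\eqref{eq:rich} is the integral of $\Gamma_{\mathcal G}$ over those $x\in\mathcal E$ with $\Gamma_{\mathcal F}(x)\geq1/K$. The points with $\Gamma_{\mathcal G}<\Gamma_{\mathcal F}/20$ contribute at most $\nu_0(\mathcal R)/20$.

At the other points, $\Gamma_{\mathcal G}\geq1/(20K)$. Write $\Gamma^+_{\mathcal G}=\Gamma_{\mathcal G}(a,b+\delta)$. Distinguishing whether or not $\Gamma^+_{\mathcal G}\geq\Gamma_{\mathcal G}/2$ gives
\[
\Gamma_{\mathcal G}\leq2\Gamma^+_{\mathcal G}+80K|\Gamma^+_{\mathcal G}-\Gamma_{\mathcal G}|^2.
\]
Integrating and applying~\eqref{eq:half} to $\mathcal G$ proves~\eqref{eq:rich}.

\textit{Choice of a coordinate:}
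Now let $\mathcal R=\mathcal E\times\mathcal F\subseteq\Omega^n\times\Omega^n$ with $\nu(\mathcal R)=e^{-H}>0$. The law $\mathbb P=\nu(\cdot\mid\mathcal R)$ has relative entropy $H$ with respect to $\nu$. Put $Z_i=(x_{<i},y_{>i})$. Under $\nu$ and given $Z_i$, the three groups $x_{>i}$, $y_{<i}$ and $(x_i,y_i)$ are independent. Hence
\[
\nu(\mathcal R\mid Z_i,x_i,y_i)=\phi(x_i)\psi(y_i),
\]
with functions $\phi,\psi$ that take values in $[0,1]$ and depend on $Z_i$. The same formula, with the same functions, holds under $\nu^{(i)}$.

Let $\bar\psi(x_i)=\E_{\nu_0}[\psi\mid x_i]$ and $\bar\phi(y_i)=\E_{\nu_0}[\phi\mid y_i]$. Under $\mathbb P$, the density of $y_i$ given $(Z_i,x_i)$ with respect to $\nu_0(\cdot\mid x_i)$ is $\lambda_i=\psi(y_i)/\bar\psi(x_i)$. Apply the chain rule for relative entropy in the order $x,y_n,\dots,y_1$, and drop the conditioning on $x_{>i}$ by convexity. This gives $\sum_i\E_{\mathbb P}\log\lambda_i\leq H$. The order $y,x_1,\dots,x_n$ gives the same bound for $\lambda_i'=\phi(x_i)/\bar\phi(y_i)$.

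Fix $i$ with $\E_{\mathbb P}[\log\lambda_i+\log\lambda_i']\leq2H/n$. The negative part of each logarithm has mean at most one, because $1/\lambda_i$ and $1/\lambda_i'$ have mean at most one. For $K>1$, Markov's inequality thus yields
\begin{equation}\label{eq:info}
\mathbb P(\max\{\lambda_i,\lambda_i'\}>K)\leq\frac{2H/n+2}{\log K}.
\end{equation}

\textit{Conclusion:}
Choose $K=c\,\delta^{-1/2}$ such that $C(40K)^2\delta=1/20$, with $C$ from~\eqref{eq:rich}. For small $\delta$, we have $K>1$. If the right side of~\eqref{eq:info} exceeds $4/5$, then $\nu(\mathcal R)\leq e^nK^{-2n/5}=O(\delta^{n/5})$, and~\eqref{eq:rect} holds.

Otherwise, extend $\mathbb P$ by drawing $u$ and $v$ independently and uniformly from $[0,\phi(x_i)]$ and $[0,\psi(y_i)]$. Let $\mathcal E_u=\{\phi>u\}$ and $\mathcal F_v=\{\psi>v\}$. The joint law of $(Z_i,u,v,x_i,y_i)$ is
\[
\nu(\mathcal R)^{-1}\,\mathbf 1_{\mathcal E_u\times\mathcal F_v}(x_i,y_i)\,\nu(dZ_i)\,du\,dv\,\nu_0(dx_i,dy_i).
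\]
Given $(Z_i,x_i)$, the variable $v$ has density $\nu_0(\mathcal F_v\mid x_i)/\bar\psi(x_i)$. Moreover, $\lambda_i\leq K$ implies $v\leq K\bar\psi(x_i)$. Therefore
\[
\mathbb P\big(\lambda_i\leq K,\ \nu_0(\mathcal F_v\mid x_i)<1/(40K)\big)\leq\tfrac1{40},
\]
and likewise for $\lambda_i'$ and $\mathcal E_u$. So $(x_i,y_i)$ is $40K$-rich for $\mathcal E_u\times\mathcal F_v$ with probability at least $\frac15-\frac1{20}=\frac3{20}$. Integrating~\eqref{eq:rich} over $(Z_i,u,v)$ gives
\[
\tfrac3{20}\nu(\mathcal R)\leq\tfrac2{20}\nu(\mathcal R)+2\nu^{(i)}(\mathcal R),
\]
that is, $\nu(\mathcal R)\leq40\nu^{(i)}(\mathcal R)$. \hfill$\blacksquare$

\subsection{The rank condition in Theorem~\ref{th:generic}}\label{ap:rank}
The minors of the map~\eqref{eq:rank} are polynomials in $(\hat A,\hat B,F)$. It therefore suffices to give, for each entry $e$ of $\zeta$, one system for which the map is onto.

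For every prime $q$, there are $q$ integers in $[0,q^6]$ whose sums of six terms, with repetition, are distinct up to reordering~\cite{bose}. Take $d<q\leq2d$, translate the smallest integer to zero, and multiply by three. This gives multiples of three $0<k_1<\dots<k_d=O(d^6)$ such that the numbers $\beta^\top k$, $|\beta|\leq6$, are distinct. Set $n_0=k_d+4$.

Arrange $n_0$ of the states in a chain. State $1$ takes position $1$, and state $j+1$ takes position $k_j$ for $j=1,\dots,d$. At most two further states occur as indices of $e$, and they take the positions $k_d+1$ and $k_d+4$. The remaining positions are filled arbitrarily. Let $\hat A$ shift each position to the next and be zero otherwise. Let the first input drive position $1$, and let $F$ read position $n_0$. As a function of $\xi$, the transfer function is
\[
z^{-n_0}\Big/\Big(1-\sum_{j=1}^d\xi_jz^{-k_j}\Big).
\]
Its derivative $\partial^\beta_\xi$ at the nominal value $\xi=0$ is $|\beta|!\,z^{-n_0-\beta^\top k}$.

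Let $l_i$ denote the position of state $i$. The derivative of the transfer function with respect to $e$ is $z^{-n_0-r}$, where $r=l_j-l_i+1$ for $e=A_{ij}$ and $r=1-l_i\leq0$ for $e=B_{i1}$. All positions involved are congruent to $0$ or $1$ modulo three. Hence $r$ can be a positive multiple of three only if $l_j\equiv0$, $l_i\equiv1$ and $l_i\leq l_j$. This forces $i=1$ and $2\leq j\leq d+1$, so that $e$ would be an entry of $\xi$.

The derivatives in~\eqref{eq:rank} thus correspond to nonzero multiples of distinct powers $z^{-l}$ with $1\leq l\leq7n_0\leq p$. The coefficient of $z^{-l}$ multiplies the input at time $p-l$. Each component of~\eqref{eq:rank} is therefore a nonzero multiple of a different entry of $v$, and the map is onto. \hfill$\blacksquare$

\end{document}
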